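\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corr}{Corollary}
\DeclareMathOperator{\tr}{tr}

\title{A Test Function Proof That Annuli Are Critical\\ for the First Normalized Steklov Eigenvalue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Rodriguez Qui\~nones \cite{RQ} that concentric annuli are critical for the first normalized Steklov eigenvalue among disks with a hole of given perimeter. One complex-valued test function replaces the perturbation theory of multiple eigenvalues. The same estimate shows that the best annulus is critical with no constraint on either boundary component.
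\end{abstract}

\section{Introduction}

A natural first test for a conjectured optimizer of an eigenvalue is whether a small deformation can improve it at first order. The candidates are usually symmetric, as in the theorems of Faber--Krahn for the Dirichlet problem and Szeg\H{o}--Weinberger for the Neumann problem (see \cite{Henrot}). Symmetry often makes the eigenvalue multiple, and it may then fail to be differentiable.

This note concerns the Steklov problem on a bounded Lipschitz domain $\Omega\subset\mathbb{R}^2$,
\[
\Delta u=0\quad\text{in }\Omega,\qquad \partial_nu=\lambda u\quad\text{on }\partial\Omega,
\]
with eigenvalues $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$. For $w\in H^1(\Omega)$ put
\[
D(\Omega,w)=\int_\Omega|\nabla w|^2dx,\qquad
N(\Omega,w)=\int_{\partial\Omega}|w|^2d\sigma-\frac1{|\partial\Omega|}\Big|\int_{\partial\Omega}w\,d\sigma\Big|^2 .
\]
Thus $N$ is the squared boundary norm of $w$ after its boundary mean is subtracted, and Rayleigh's principle reads
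\begin{equation}\label{rayleigh}
\lambda_1(\Omega)=\min_{N(\Omega,w)>0}\frac{D(\Omega,w)}{N(\Omega,w)}.
\end{equation}
Complex-valued $w$ are allowed, since $D$ and $N$ are both sums over the real and imaginary parts. The normalized eigenvalue is the scale-invariant quantity
\[
J(\Omega)=|\partial\Omega|\,\lambda_1(\Omega).
\]

Weinstock \cite{Weinstock} proved that the unit disk $\mathbb{D}$ maximizes $J$ among simply connected domains. The annuli $\Lambda_\epsilon=\{\epsilon<|x|<1\}$ do better when $\epsilon$ is small \cite{GP}, and the best of them has inner radius $\epsilon_0\approx0.146721$. Rodriguez Qui\~nones \cite[Theorem 5]{RQ} proved that every $\Lambda_\epsilon$ is critical for $J$ among the domains obtained by removing from $\mathbb{D}$ a hole of perimeter $2\pi\epsilon$. He deduced that $\Lambda_{\epsilon_0}$ remains critical when the perimeter of the hole is free \cite[Corollary 2]{RQ}.

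His proof rests on the perturbation theory of Dambrine, Kateb and Lamboley \cite{DKL}. That theory constructs smooth branches of eigenvalues and eigenfunctions, differentiates the boundary value problem, and identifies the slopes of the branches with the eigenvalues of a matrix. One then computes the trace of this matrix on the annulus. Schroeder, Alhejaili and Kao \cite{SAK} later computed the trace for all eigenvalues and all dimensions, using the addition theorem for spherical harmonics. They start from the same perturbation theory.

We show that \eqref{rayleigh} suffices. The annulus has a complex first eigenfunction $u$ for which $|u|$ and $|\nabla u|$ are radial. We use $u$, unchanged, as a test function on the deformed domain. At first order, the integral of a radial function depends only on the lengths of the two boundary curves, and the theorem follows.

The ingredients have precedents. Adding the Rayleigh inequalities over an eigenspace to obtain radial integrands is the device of Weinberger \cite{Weinberger}, used for the Steklov problem by Brock \cite{Brock}. The same symmetry lies behind the trace computations in \cite{DKL,RQ,SAK}. Ftouhi \cite{Ftouhi} used an eigenfunction of the concentric shell as a test function on eccentric shells. Paoli, Piscitelli and Sannipoli \cite{PPS} did likewise on nearly spherical sets for the Steklov--Dirichlet problem.

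Section 2 contains the definitions and the calculus that we need. Section 3 proves the theorem and its corollary. Section 4 compares the results with those of \cite{RQ} and recovers the trace identity obtained there.

\section{Shape Calculus}

Fix $\epsilon\in(0,1)$. We use polar coordinates $(r,\theta)$, with unit vectors $e_r,e_\theta$.

\begin{defn}
A deformation of $\Lambda_\epsilon$ with velocity $V$ is a family $\Omega_t=T_t(\Lambda_\epsilon)$, for $t$ in a neighborhood of $0$, where $T_0=\mathrm{Id}$ and
\[
T_t=\mathrm{Id}+tV+o(t)\quad\text{in }C^1(\overline{\Lambda_\epsilon},\mathbb{R}^2).
\]
\end{defn}

For small $t$, the map $T_t$ is a diffeomorphism onto its image, and this image stays away from the origin. The definition includes the maps $\mathrm{Id}+tV$ with $V\in W^{3,\infty}$ used in \cite{RQ}. For $\rho\in\{\epsilon,1\}$, let $C_\rho$ be the circle $r=\rho$, and let
\[
v_\rho=\frac1{2\pi}\int_0^{2\pi}V(\rho e_r)\cdot e_r\,d\theta
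\]
be the mean radial velocity on it.

\begin{lemma}\label{radial}
If $g=g(r)$ is smooth for $r>0$, then
\[
\frac{d}{dt}\Big|_{t=0}\int_{\Omega_t}g\,dx=2\pi\big(g(1)v_1-\epsilon g(\epsilon)v_\epsilon\big),\qquad
\frac{d}{dt}\Big|_{t=0}\int_{T_t(C_\rho)}g\,d\sigma=2\pi\big(g(\rho)+\rho g'(\rho)\big)v_\rho .
\]
In particular, the length of $T_t(C_\rho)$ has derivative $2\pi v_\rho$.
\end{lemma}

\begin{proof}
The first integral equals $\int_{\Lambda_\epsilon}g(|T_t|)\det\nabla T_t\,dx$. Its derivative is $\int_{\Lambda_\epsilon}\operatorname{div}(gV)\,dx$, and the divergence theorem gives the first formula. The second integral equals $\int_0^{2\pi}g(|\gamma_t|)\,|\gamma_t'|\,d\theta$, where $\gamma_t(\theta)=T_t(\rho e_r)$. With $W(\theta)=V(\rho e_r)$ we have, uniformly in $\theta$,
\[
|\gamma_t|=\rho+t\,W\cdot e_r+o(t),\qquad |\gamma_t'|=\rho+t\,W'\cdot e_\theta+o(t).
\]
Integration by parts gives $\int_0^{2\pi}W'\cdot e_\theta\,d\theta=\int_0^{2\pi}W\cdot e_r\,d\theta=2\pi v_\rho$, and the second formula follows.
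\end{proof}

\subsection{One-sided derivatives of the eigenvalue}

Write $d^+J$ and $d^-J$ for the right and left derivatives of $t\mapsto J(\Omega_t)$ at $t=0$.

\begin{defn}\label{critical}
The annulus is critical for $J$ along a deformation if $d^+J\le0\le d^-J$. It is critical in a class of domains if this holds along every deformation within the class.
\end{defn}

This is the notion used in \cite{DKL,RQ,SAK}. There the first eigenvalue is written as the minimum of differentiable branches that meet at $t=0$, and criticality means that $0$ lies between the least and the greatest of their slopes. These two slopes are the right and left derivatives of the minimum. The one-sided formulation goes back to Nadirashvili \cite{Nad} and El Soufi and Ilias \cite{EI}.

So that even the definition is independent of \cite{DKL}, we check that $d^\pm J$ exist. Let $S$ be the set of $w\in H^1(\Lambda_\epsilon)$ with boundary mean zero and $D(\Lambda_\epsilon,w)=1$. By \eqref{rayleigh}, their traces are bounded in $L^2$. A change of variables therefore gives
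\[
\frac{N(\Omega_t,w\circ T_t^{-1})}{D(\Omega_t,w\circ T_t^{-1})}=\alpha(w)+t\beta(w)+o(t)
\]
uniformly on $S$, with $\alpha$ and $\beta$ bounded. Taking the supremum over $S$, we see that $1/\lambda_1(\Omega_t)$ is a finite convex function of $t$ plus $o(t)$. It thus has one-sided derivatives at $0$, and so does $J(\Omega_t)$.

\section{The normalized eigenvalue}

\subsection{An upper bound for the normalized eigenvalue}\label{main}

The eigenspace of $\lambda_1(\Lambda_\epsilon)$ is invariant under rotations, so it contains the angular Fourier components of each of its elements. Hence it contains a nonzero function
\[
u=f(r)e^{ik\theta},\qquad k\in\mathbb{Z}.
\]
As $u$ is harmonic, $f=Ar^k+Br^{-k}$, or $f=A+B\log r$ if $k=0$. This formula defines $u$ for all $r>0$, and the functions
\[
|u|^2=|f|^2,\qquad|\nabla u|^2=|f'|^2+k^2r^{-2}|f|^2
\]
are radial.

Let $\Omega_t$ be any deformation. Since $u$ is orthogonal to the constants on $\partial\Lambda_\epsilon$, we have $\int_{\partial\Omega_t}u\,d\sigma=O(t)$. This integral enters $N(\Omega_t,u)$ squared, so \eqref{rayleigh} gives
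\[
J(\Omega_t)\le|\partial\Omega_t|\,\frac{D(\Omega_t,u)}{N(\Omega_t,u)}
=\frac{\int_{\partial\Omega_t}1\,d\sigma\ \int_{\Omega_t}|\nabla u|^2dx}{\int_{\partial\Omega_t}|u|^2d\sigma}+O(t^2).
\]
The last fraction equals $J(\Lambda_\epsilon)$ at $t=0$, and its three integrands are radial. By Lemma \ref{radial}, its derivative at $0$ is $av_\epsilon+bv_1$, with constants $a,b$ that do not depend on the deformation. Therefore
\begin{equation}\label{key}
J(\Omega_t)\le J(\Lambda_\epsilon)+(av_\epsilon+bv_1)\,t+o(t).
\end{equation}
If both boundary curves keep their lengths at first order, then $v_\epsilon=v_1=0$, again by Lemma \ref{radial}. Dividing by $t>0$ and by $t<0$ then gives $d^+J\le0\le d^-J$. This proves the theorem.

\begin{thm}[{cf.\ \cite[Theorem 5]{RQ}}]\label{mainthm}
Let $\epsilon\in(0,1)$. Along every deformation that preserves the length of each boundary curve at first order,
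\begin{equation}\label{conclusion}
J(\Omega_t)\le J(\Lambda_\epsilon)+o(t),
\end{equation}
and $\Lambda_\epsilon$ is critical for $J$. In particular, $\Lambda_\epsilon$ is critical among the annular domains $\mathbb{D}\setminus\overline{\omega}$ with $\omega$ simply connected, $\overline\omega\subset\mathbb{D}$ and $|\partial\omega|=2\pi\epsilon$.
\end{thm}

\noindent\textbf{Remark.} The hypothesis holds for the length preserving fields of \cite{RQ}, which satisfy $V=0$ on $C_1$ and $\int_{C_\epsilon}V\cdot n\,d\sigma=0$. When $T_t=\mathrm{Id}+tV+O(t^2)$ in $C^1$, all the remainders above are $O(t^2)$, including the one in \eqref{conclusion}.

\subsection{The best annulus}\label{best}

To remove the constraint we need the function $E(\epsilon)=J(\Lambda_\epsilon)$. Its computation is well known \cite{GP,Ftouhi}, and we include it for completeness.

The frequency of $u$ satisfies $|k|\le1$, since otherwise $f(r)e^{i\theta}$ would have a smaller quotient in \eqref{rayleigh}. For $k=0$, the boundary conditions give the single nonzero eigenvalue $(1+\epsilon^{-1})/\log\epsilon^{-1}$, which exceeds $1$. For $|k|=1$ and $f=Ar+B/r$, they read
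\[
(1-\lambda)A=(1+\lambda)B,\qquad\epsilon^2(1+\epsilon\lambda)A=(1-\epsilon\lambda)B .
\]
A nonzero solution exists exactly when
\begin{equation}\label{quadratic}
\epsilon\lambda^2-\frac{1+\epsilon^2}{1-\epsilon}\,\lambda+1=0 .
\end{equation}
The left side is positive at $\lambda=0$ and negative at $\lambda=1$. So $\lambda_1(\Lambda_\epsilon)$ is the smaller root, and its eigenspace is spanned by $f\cos\theta$ and $f\sin\theta$, with $f$ real. Solving \eqref{quadratic} in terms of $q=(1-\epsilon)/(1+\epsilon)$ gives
\begin{equation}\label{closed}
\frac{8\pi}{E(\epsilon)}=\Phi(q):=q+q^{-1}+\sqrt{5q^2-2+q^{-2}} .
\end{equation}
In particular, $E$ is smooth on $(0,1)$.

We can now read off the constants in \eqref{key}. Given any numbers $v_\epsilon,v_1$, deform $\Lambda_\epsilon$ radially into the concentric annuli with radii $\epsilon+tv_\epsilon$ and $1+tv_1$. By scale invariance, the left side of \eqref{key} is then
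\[
E\Big(\frac{\epsilon+tv_\epsilon}{1+tv_1}\Big)=E(\epsilon)+E'(\epsilon)(v_\epsilon-\epsilon v_1)\,t+o(t).
\]
Since \eqref{key} holds for both signs of $t$, we get $a=E'(\epsilon)$ and $b=-\epsilon E'(\epsilon)$. If $E'(\epsilon)=0$, then \eqref{conclusion} holds for every deformation. If $E'(\epsilon)\ne0$, the radial deformation with $v_\epsilon=1$, $v_1=0$ violates Definition \ref{critical}.

It remains to solve $E'(\epsilon)=0$. With $p=q^2\in(0,1)$,
\[
q^2\Phi'(q)=\frac{5p^2-1}{\sqrt{5p^2-2p+1}}-(1-p).
\]
This is negative for $p\le1/\sqrt5$. For $p>1/\sqrt5$ it has the sign of
\[
(5p^2-1)^2-(1-p)^2(5p^2-2p+1)=4pP(p),\qquad P(p)=5p^3+3p^2-5p+1 .
\]
The cubic $P$ is convex on $[0,1]$, positive at both ends, and negative at $1/\sqrt5$. It therefore has two roots in $(0,1)$, one on each side of $1/\sqrt5$. The larger root gives the only critical point of $\Phi$, which is its minimum. Finally, $p$ is a decreasing function of $\epsilon$, and $(1+\epsilon)^6P(p)=4\Pi(\epsilon)$, where
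\[
\Pi(\epsilon)=\epsilon^6-10\epsilon^5+23\epsilon^4-12\epsilon^3+23\epsilon^2-10\epsilon+1 .
\]
We arrive at the following statement.

\begin{corr}[{cf.\ \cite[Corollary 2]{RQ}}]\label{cor}
Let $\epsilon_0\approx0.146721$ be the smaller root of $\Pi$ in $(0,1)$. Then $\epsilon_0$ maximizes $E$, and $\Lambda_{\epsilon_0}$ is critical for $J$ along every deformation, including those that move the outer circle. No other $\Lambda_\epsilon$ has this property.
\end{corr}

\noindent\textbf{Remark.} In \cite{RQ}, $\epsilon_0$ is described as the only root of $\Pi$ in $(0,1)$. There is a second root, near $0.3279$. It is introduced by squaring and is not a critical point of $E$.

\section{Numerical Values and Discussion}

\subsection{Concentric annuli}

As a check on \eqref{closed}, we compare it with the finite element values reported in \cite[Tables 1--3]{RQ}.
\begin{center}
\begin{tabular}{|c|c|c|}
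\hline
$\epsilon$ & $E(\epsilon)$ from \eqref{closed} & value in \cite{RQ}\\
\hline
$0.08$ & $6.6849$ & $6.6849$\\
$0.146721$ & $6.8064$ & $6.8064$\\
$0.3$ & $6.1327$ & $6.1328$\\
\hline
\end{tabular}
\end{center}

\subsection{Discussion}

The proofs in \cite{RQ,SAK} reach criticality by showing that the slopes of the branches add up to zero. We did not need this identity, but the same test function yields it. Put $\lambda=\lambda_1(\Lambda_\epsilon)$ and $u=f(r)e^{i\theta}$, with $f$ real. Let $\mathbf D_t$ and $\mathbf N_t$ be the $2\times2$ matrices of the quadratic forms $D(\Omega_t,\cdot)$ and $N(\Omega_t,\cdot)$ in the basis $f\cos\theta$, $f\sin\theta$. Scale $f$ so that $\mathbf N_0=I$ and $\mathbf D_0=\lambda I$. Both $\mathbf N_t-I$ and $\mathbf D_t-\lambda\mathbf N_t$ are $O(t)$, so the min-max principle gives
\[
\lambda_1(\Omega_t)+\lambda_2(\Omega_t)\le\tr(\mathbf N_t^{-1}\mathbf D_t)
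=2\lambda+\tr(\mathbf D_t-\lambda\mathbf N_t)+O(t^2)
=2\,\frac{D(\Omega_t,u)}{N(\Omega_t,u)}+O(t^2).
\]
The last step uses $\tr\mathbf D_t=D(\Omega_t,u)$ and $\tr\mathbf N_t=N(\Omega_t,u)=2+O(t)$. In the setting of Theorem \ref{mainthm} or Corollary \ref{cor}, the expansion in Section \ref{main} now shows that
\[
|\partial\Omega_t|\big(\lambda_1(\Omega_t)+\lambda_2(\Omega_t)\big)\le2J(\Lambda_\epsilon)+o(t),
\]
with equality at $t=0$. Whenever the two eigenvalues are described by differentiable branches, as in \cite{RQ,SAK}, the left side is differentiable at $0$, and its derivative must vanish. This is the trace identity.

The method uses the fact that $\lambda_1$ is the lowest nontrivial eigenvalue, and we make no claim about the higher eigenvalues treated in \cite{SAK}.

Finally, criticality cannot be improved to global maximality. Extending work of Bucur and Nahon \cite{BN}, Karpukhin and Lagac\'e \cite{KL} describe annular domains with a circular outer boundary and a rapidly oscillating inner boundary. Along these domains $J$ tends to its value on the critical catenoid, about $10.47$, which exceeds $E(\epsilon_0)$.

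\end{document}
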